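\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\ints}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Undecidability of Polyhedral Inner Approximation for Finitely Determined Input-Saturated Output-Admissible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal output admissible set of a saturated feedback loop is generally non-convex, and it is customary to replace it with a safe invariant convex polyhedron. This paper shows that the replacement can turn a decidable problem into an undecidable one. We construct a single-input loop, of large but fixed order, with a stable plant, an LQR gain, globally contracting dynamics, and a maximal set that is finitely determined over the tightened reference range. For this loop, no algorithm decides whether two given states lie in a common invariant polyhedron that meets the constraints exactly. With a larger fixed number of inputs and zero reference, tolerances do not help either. For a family of loops that share one maximal set and reach the origin in five steps, no algorithm finds an invariant polyhedron whose volume is within a given constant factor of the best safe one, even if it may exceed the constraints by that factor.
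\end{abstract}

\section{Introduction}
The Maximal Output Admissible Set (MOAS) of Gilbert and Tan \cite{GT} collects the initial states whose response never violates the constraints. It supplies the safe set of reference governors \cite{GDK} and the terminal set of predictive controllers \cite{MRRS}. For a stable linear loop, one set has every desirable property: it is maximal, convex, and computable in finite time.

These properties separate once the input saturates. Letting the actuator clip can enlarge the set considerably \cite{CLG,DSMG}, but convexity is lost. The usual response is to look for an invariant convex polyhedron inside it \cite{GST,ACLC}. In particular, Gautam and Nicotra \cite{GN} regard the maximal set as intractable and, in the absence of limit cycles, compute a polyhedral Input-Saturated Output-Admissible Set (ISOAS) between the MOAS and the maximal set. They make no claim that it is the best one. This raises the question of whether any method can be \emph{complete}, that is, can cover prescribed states whenever some polyhedron does and report failure otherwise, or can at least come close to the largest possible size.

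Saturated systems are known to simulate Turing machines \cite{SS}, and global stability is undecidable for them \cite{BBKT} and for linear predictive control \cite{Lof}. Checking control invariance of a given polytope is coNP-complete \cite{VH}. The closest results come from program analysis. Monniaux \cite{Mon} proved that the existence of convex polyhedral invariants is undecidable when nonlinear guards are allowed, and asked about the linear case. Fijalkow et al.\ \cite{FLO} proved undecidability for finite unions of polyhedra. In all of these undecidability results, the trajectories of the system perform the computation. They therefore do not apply to loops whose trajectories all converge at a known rate.

This paper shows that convexity alone causes undecidability. Theorem~\ref{thm:one} rules out a complete method in the single-input setting of \cite{GN}, for one contracting loop whose maximal set is a computable finite union of polytopes. It concerns exact constraint satisfaction. Theorem~\ref{thm:many} rules out every constant-factor approximation when several inputs are allowed and the reference is zero. Both use only linear arithmetic, so they also imply undecidability in the linear case of \cite{Mon}, although we claim no priority for general programs. What is new, to our knowledge, is undecidability for systems whose safety problem is completely solved.

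Section II fixes the notation and Section III states the problem and the results. Section IV encodes a computation in an invariant cone. Sections V and VI realize that cone with one input and with several inputs. Section VII illustrates the mechanism in the plane.

\section{Notation}
A \emph{polyhedron} is a finite intersection of closed half-spaces, and a \emph{polytope} is a bounded polyhedron. Both are convex. Convex hull, volume, and Minkowski sum are written $\conv$, $\vol$, and $+$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and its induced matrix norm, and $\dist$ is measured in this norm. The function $\sigma$ clips each component of its argument to $[-1,1]$. A superscript $+$ denotes the value at the next step.

\section{Problem Setting}
Consider the system
\begin{equation}\label{eq:plant}
x^+=Ax+Bu,\qquad u\in[-1,1]^m,\qquad x\in\mc Y,
\end{equation}
where $\mc Y\subset\reals^n$ is a polytope with the origin in its interior and all data are rational. For $m=1$, this is the setting of \cite{GN} with the full state as the constrained output.

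\subsection{Admissible Sets}
For $m=1$, let $(G_xr,G_ur)$, $r\in\reals$, be the equilibria of \eqref{eq:plant}, and let $\mc R$ be the interval of references whose equilibrium satisfies the constraints. Given $K$ such that $\hat A=A-BK$ is Schur, the saturated loop is
\begin{equation}\label{eq:loop}
x^+=f(x,r)=Ax+B\sigma\bigl(G_ur-K(x-G_xr)\bigr).
\end{equation}
Write $z=(x,r)$ and $F(z)=(f(x,r),r)$, and fix $\epsilon\in(0,1)$.

The \emph{maximal set} $\Omega_\infty$ consists of the pairs with $r\in(1-\epsilon)\mc R$ whose trajectory remains in $\mc Y$. It is \emph{finitely determined} if it suffices to check a fixed number of steps, in which case it is a computable finite union of polytopes. The MOAS $\tilde{\mc O}_\infty$ consists of the pairs in $\Omega_\infty$ for which the argument of $\sigma$ never leaves $[-1,1]^m$. For $m>1$, we set $r=0$ and regard these sets as subsets of $\reals^n$.

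A set $\mc P$ is \emph{admissible} if it is
\begin{enumerate}
\item \textbf{Safe:} $(x,r)\in\mc P$ implies $x\in\mc Y$;
\item \textbf{Forward Invariant:} $F(\mc P)\subseteq\mc P$.
\end{enumerate}
An ISOAS in the sense of \cite{GN} is an admissible polyhedron that strictly contains $\tilde{\mc O}_\infty$.

\subsection{Problem Statement}
We ask whether one can decide if prescribed points lie in a common admissible polyhedron, and whether one can find an admissible polyhedron of nearly maximal volume.

Fix a register machine \cite{Min} which, on input $\iota\in\ints$, runs the $\iota$-th program on $\iota$, accepts if the result is $0$, and rejects if the result is any other value. Let $\mc A$ and $\mc J$ be the sets of accepted and rejected inputs. By diagonalization, these sets are \emph{inseparable}: no decidable set contains $\mc A$ and is disjoint from $\mc J$.

\begin{thm}\label{thm:one}
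Let $\epsilon\in(0,1)$ be rational. There exist a single-input loop $(A,B,K,\mc Y)$, a rational point $z^\star=(x^\star,0)$, and a computable sequence of rational points $z^\iota=(x^\iota,0)$ with the following properties.
\begin{enumerate}
\item $A$ is Schur, $K$ is the Linear Quadratic Regulator (LQR) gain for some positive definite weights, every map $f(\cdot,r)$ is a contraction with factor $1/2$ in one polyhedral norm, and $\Omega_\infty$ is finitely determined.
\item If $\iota\in\mc A$, some admissible rational polytope contains $z^\star$, $z^\iota$, and $\tilde{\mc O}_\infty$.
\item If $\iota\in\mc J$, no admissible convex set contains both $z^\star$ and $z^\iota$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:many}
There exist $n,m$ such that, for every integer $\Lambda\geq2$, there are a gain $K$, a symmetric box $\mc Y$, and a computable sequence of matrices $B^\iota$ with the following properties, where $A=0$ and $r=0$.
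\begin{enumerate}
\item $A-B^\iota K=0$, and every trajectory reaches the origin in five steps. The sets $\tilde{\mc O}_\infty$ and $\Omega_\infty$ do not depend on $\iota$.
\item If $\iota\in\mc A$, some admissible rational polytope contains $\tilde{\mc O}_\infty$ and has volume at least $(1-1/\Lambda)\vol\mc Y$.
\item If $\iota\in\mc J$, every convex forward invariant subset of $\Lambda\mc Y$ has volume at most $(1/\Lambda)\vol\mc Y$.
\end{enumerate}
\end{thm}

\subsection{Solution Approach}
In both constructions, a trajectory can saturate only briefly. A convex invariant set, however, also contains every mixture of the state reached with a state that is about to saturate. Each mixture starts a new trajectory, which applies one more matrix to a stored vector, and the mixing weight selects the matrix. Convexity thus forces the set to contain an arbitrarily long computation that no trajectory performs.

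The difficulty is that the set contains all other mixtures as well. We must show that they cause no violation and that finitely many inequalities enclose them.

\section{Cone Propagation}
This section builds two matrices whose invariant cones distinguish $\mc A$ from $\mc J$. Following Minsky \cite{Min} and Conway \cite{Con}, assign a prime to each instruction label and to each register. Encode a configuration by the integer $\mu$ equal to the prime of its label times the register primes raised to their contents. Let $p$ be the product of all these primes.

A machine step multiplies $\mu$ by a rational number that depends only on $j=\mu\bmod p$ and whose denominator divides both $j$ and $p$. It therefore has the form
\begin{equation}
pk+j\mapsto\alpha_jk+\beta_j,\qquad \alpha_j,\beta_j\in\ints,\quad 0\leq j<p.
\end{equation}
Set $\alpha_j=\beta_j=0$ for halting or unused residues. Let $\chi_j=1$ for the residues of accepting configurations, $\chi_j=-1$ for those of rejecting ones, and $\chi_j=0$ otherwise.

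Consider vectors $\zeta=(e,\hat s,\omega)$, where $\omega$ collects the scalars $o$, $s$, and $t_l,\hat t_l$ for $0\leq l<p$. The \emph{wait} matrix $E_p$ acts by
\begin{gather*}
e\mapsto4^pe,\quad \hat s\mapsto4^p\hat s,\quad s\mapsto2^ps,\quad o\mapsto o,\\
t_l\mapsto2^{-\alpha_l}t_l,\quad \hat t_l\mapsto4^{-\alpha_l}\hat t_l.
\end{gather*}
For $0\leq j<p$, the \emph{exit} matrix $E_j$ acts by
\begin{gather*}
e\mapsto4^pe+8(4^j\hat s-2^{j+1}s+o)+\chi_jo,\\
\hat s\mapsto4^{-\beta_j}\hat t_j,\quad s\mapsto2^{-\beta_j}t_j,\quad o,t_l,\hat t_l\mapsto o.
\end{gather*}
Let $\zeta(\mu)$ have $e=0$, $s=2^{-\mu}$, $\hat s=4^{-\mu}$, and all other entries equal to one. As in \cite{Mon}, squares are carried as separate coordinates.

Along every product applied to $\zeta(\mu)$, we have $o=1$, $\hat s=s^2$, and $\hat t_l=t_l^2\leq1$, with $s$ and $t_l$ integer powers of two. An exit therefore maps $e$ to
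\[
4^pe+8(2^js-1)^2+\chi_j.
\]
Call the exit \emph{correct} if $2^js=1$. It adds $\chi_j$ to $4^pe$ if it is correct, and at least $1$ otherwise. The exit in $E_jE_p^k\zeta(\mu)$ is correct exactly when $\mu=pk+j$. If, in addition, $\mu$ is not halting, the result is $\zeta(\alpha_jk+\beta_j)$, which encodes the next configuration.

\begin{prop}\label{prop:cone}
There exist rational $N\times N$ matrices $M_0,M_1$, a rational row $h$ with $|h\xi|\leq\|\xi\|_\infty$, and a computable sequence of rational vectors $\xi^\iota$ with $h\xi^\iota=0$ such that:
\begin{enumerate}
\item $M_0$ is invertible, both matrices have zero diagonal, and $\|M_0\|_\infty,\|M_1\|_\infty\leq1/2$.
\item If $\iota\in\mc A$, there is a rational polyhedral cone $\mc Q\ni\xi^\iota$ with $M_0\mc Q\cup M_1\mc Q\subseteq\mc Q\subseteq\{\xi~|~h\xi\geq0\}$.
\item If $\iota\in\mc J$, then $hM_{i_k}\cdots M_{i_1}\xi^\iota<0$ for some product.
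\end{enumerate}
These properties survive any positive scaling of $\xi^\iota$.
\end{prop}
\begin{proof}
We first work with $E_0,\dots,E_p$ and with $\zeta(\mu)$, where $\mu$ is the initial configuration on input $\iota$. If $\iota\in\mc J$, using only correct exits leads to $e=-1$.

Now let $\iota\in\mc A$, and define the polyhedral cone
\[
\mc K=\{\zeta\geq0~|~2^{p+3}\|\omega\|_\infty\leq e+\hat s\}.
\]
A wait multiplies $e+\hat s$ by $4^p$ and $\|\omega\|_\infty$ by at most $2^p$. An exit does not increase $\|\omega\|_\infty$, and on $\mc K$ it gives
\[
e^+\geq4^pe+8\hat s-2^{p+3}s\geq e+\hat s.
\]
The other entries stay non-negative. Hence $\mc K$ is invariant under every $E_j$.

Apply any infinite sequence of matrices to $\zeta(\mu)$. The entry $e$ is zero until the first incorrect or accepting exit, which makes $e\geq1$. From then on, $e^+\geq4^pe-1\geq(4^p-1)e$. Since $4^p-1>2^p$, the orbit enters $\mc K$. If no such exit occurs, then, because the machine halts, the sequence ends in infinitely many waits. In that case $s\to\infty$, while $\hat s=s^2$ and $\|\omega\|_\infty=\max(1,s)$, so the orbit again enters $\mc K$.

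By K\H{o}nig's lemma, only finitely many products map $\zeta(\mu)$ outside $\mc K$. Their images, together with $\mc K$, generate an invariant polyhedral cone $\mc K'$ on which $e\geq0$.

Finally, we pass to two matrices by a block construction similar to that of \cite{BT}. Let $M_0$ shift $p+1$ blocks cyclically, and let $M_1=M_0\,\mathrm{diag}(E_0,\dots,E_p)$. Let $h$ average the $e$-entries of the blocks, and take $\xi^\iota=(\zeta(\mu),0,\dots,0)$ and $\mc Q=(\mc K')^{p+1}$. Any $E_j$ can be applied by shifting the non-zero block to position $j$ and then using $M_1$. Scaling both matrices by a small positive rational gives the norm bound.
\end{proof}

\section{Single-Input Loops}
The plant built in this section is a shift register that holds future commands. Whatever the actuator clips is written back into the register with a small gain. During a \emph{round} of $T$ steps, the saturation acts only at a sparse set of \emph{slots}, and the net effect is to apply $M_0$ or $M_1$. Sharing one nonlinearity over time is an idea familiar from single neurons with memory \cite{CTT}.

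A convex set also mixes states taken from different steps of a round. The plant therefore carries $T$ \emph{monitors}. The $q$-th monitor will bound how far the register is from one that has correctly completed $q$ steps.

\subsection{The Loop}
Let $T=4^{4N+3}$, and let $\mc I=\{4,4^2,\dots,T\}$ be the set of slots. The $4N$ slots other than $4$, $16$, and $T$ are \emph{data slots}. Label them $[g,s,j]$, with $g\in\{0,1\}$, $s=\pm1$, and $1\leq j\leq N$. Let $\mc I_g$ be the set of data slots with first label $g$.

Set $\bar M_0=M_0$ and $\bar M_1=M_1-M_0$. For data slots $i=[g,s,j]$ and $i'=[g',s',j']$, define
\[
W_{ii'}=\tfrac12ss'[\bar M_{g'}]_{jj'},
\]
so that $W_{ii}=0$ and $|W_{ii'}|\leq1$. Given $\gamma>0$, define
\begin{equation}\label{eq:taps}
a_{T+i-i'}=\gamma W_{ii'},\qquad a_{T+i-i'+1}=-\gamma W_{ii'}
\end{equation}
for $i\neq i'$, and let all other $a_j$ be zero.

\begin{lmm}\label{lmm:slots}
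Definition \eqref{eq:taps} is consistent. Let $k\in\mc I$ and $t\in\mc I+T\ints$ with $t>k$. Then $a_{t-k}=\gamma W_{t-T,k}$ if $t-T$ and $k$ are data slots, and $a_{t-k}=0$ otherwise.
\end{lmm}
\begin{proof}
Modulo $T$, the slots are $0,4,16,\dots,T/4$. By base-four expansion, a sum of two slots modulo $T$ determines its summands. Thus the even indices $T+i-i'$ are distinct, and so are their odd successors. Suppose $a_{t-k}\neq0$. Since $t-k$ is even, $t+i'=T+i+k$ for some data slots $i\neq i'$. This forces $i'=k$, and hence $t=T+i$.
\end{proof}

Let $L$ be the largest index with $a_L\neq0$. An invertible matrix with zero diagonal is not triangular in any ordering, so $W_{ii'}\neq0$ for some $i>i'$. Hence $T+16<L<2T$. For $v\in\reals^L$, we set $v_j=0$ when $j>L$ and use the norm
\[
\|v\|=\sum_{j=1}^L4^j|v_j|.
\]
Define the constants
\begin{gather*}
\kappa=\frac{12}\epsilon,\quad \bar b=4\kappa,\quad \theta=\frac1{L+1},\quad V=\bar b\sum_{j=1}^L4^j,\\
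D_1=3V+5,\qquad D_2=2^{T+12}D_1,\\
D_3=2^LD_2\bigl((\kappa+1)V+5\bigr),\qquad \Gamma=2^{T+1}D_3/\epsilon.
\end{gather*}
None of them depends on $\gamma$. Choose a rational $\gamma>0$ with
\begin{equation}\label{eq:gamma}
\begin{gathered}
\|a\|\leq1,\qquad \gamma\leq8^{-T},\qquad \gamma T\bar b\leq\epsilon/4,\\
\gamma(\kappa+1)(V+1)\leq\theta.
\end{gathered}
\end{equation}
For $1\leq q\leq T$, let $c_q$, $c'_q$, and $\Gamma_q$ be zero except for
\begin{gather*}
c_q=2^{-q}~~(q\in\mc I_1),\qquad c_T=-2N2^{-T},\\
c'_q=2^{-q}~~(q\in\mc I_0),\qquad \Gamma_4=\Gamma.
\end{gather*}
Note that $|c_q|+c_q'\leq1$.

The plant consists of the register $v\in\reals^L$, the monitors $d_q$, indexed modulo $T$, and the previous input $u_-$:
\begin{subequations}\label{eq:sys}
\begin{align}
v_j^+&=v_{j+1}+a_j(v_1-u),\\
d_q^+&=\tfrac12d_{q-1}+c_q(v_1-u)+(c_q'+\Gamma_q)(1-u),\label{eq:mon}\\
u_-^+&=u.
\end{align}
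\end{subequations}
Let $d^*$ be the fixed point of \eqref{eq:mon} for $v_1=u=0$. It satisfies $2^{-T}\Gamma\leq d_q^*\leq2(\Gamma+1)$. In the state $x=(v,d-d^*,u_-)$, system \eqref{eq:sys} is linear, and this defines $A$ and $B$. The gain is defined by $Kx=-v_1$.

By \eqref{eq:taps}, the tail sums $\hat a_j=\sum_{i\geq j}a_i$ satisfy $|\hat a_j|\leq\gamma$ and vanish for $j=1$ and for even $j$. With $G_u=1$, the register part of $G_x$ is $-\hat a$. The control law in \eqref{eq:loop} is therefore
\[
u=\sigma(v_1+r),
\]
and $r\in(1-\epsilon)\mc R$ implies $|r|\leq1-\epsilon$.

\begin{prop}\label{prop:loop}
The matrices $A$ and $\hat A$ are Schur, every $f(\cdot,r)$ contracts by the factor $1/2$ in one polyhedral norm, and $K$ is an LQR gain for positive definite weights.
\end{prop}
\begin{proof}
Let $\Delta$ denote the difference between two states with the same reference. Both $|\Delta u|$ and $|\Delta v_1-\Delta u|$ are at most $|\Delta v_1|\leq\|\Delta v\|/4$. Therefore
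\begin{equation}\label{eq:contr}
\|\Delta v^+\|\leq\tfrac14\|\Delta v\|-(1-\|a\|)|\Delta v_1|\leq\tfrac14\|\Delta v\|.
\end{equation}
Also, $\|\Delta d^+\|_\infty+|\Delta u_-^+|\leq\frac12\|\Delta d\|_\infty+(\Gamma+2)|\Delta v_1|$. This gives the contraction in the norm
\[
\|\Delta v\|+(\|\Delta d\|_\infty+|\Delta u_-|)/(\Gamma+2).
\]
The same estimates hold for $u=0$ and for $u=v_1$, so $A$ and $\hat A$ are Schur.

Let the rows $\ell$ and $\pi$ select $v_L$ and $u_-$. Then $\ell\hat A=0$, $\ell B\neq0$, $\pi\hat A=-K$, and $\pi B=1$. Take $P_0$ with $P_0-\hat A^\top P_0\hat A=I$, and define
\[
J=I-B\ell/(\ell B),\qquad P_1=J^\top P_0J+t_1\ell^\top\ell.
\]
Since $JB=0$ and $J\hat A=\hat A$, we have $B^\top P_1\hat A=0$ and $\hat A^\top P_1\hat A=\hat A^\top P_0\hat A$. Since $J$ is the identity on $\ker\ell$, a large $t_1$ gives $P_1-\hat A^\top P_1\hat A\succ0$. For large $t_2$, the matrix $P=t_2P_1-\pi^\top\pi$ thus satisfies
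\[
Q:=P-\hat A^\top P\hat A-K^\top K\succ0,\qquad B^\top P\hat A=K.
\]
Hence $P\succ0$ and $K=(1+B^\top PB)^{-1}B^\top PA$. These are the Riccati conditions for the weights $Q$ and $1$.
\end{proof}

\subsection{Output Constraints}
Write $\delta_q=d_q+2(V+1)$. Let $\mc X$ be the polytope defined by
\begin{subequations}\label{eq:X}
\begin{gather}
\|v\|\leq V,\quad|u_-|\leq1,\quad0\leq\delta_q\leq4(\Gamma+V+2),\label{eq:Xa}\\
\delta_{4-j}\geq2^jD_2(\kappa v_j-v_{j+T+12}-1+j\theta),\label{eq:Xb}\\
\delta_{16-j}\geq2^jD_1(4+j\theta-v_j),\label{eq:Xc}
\end{gather}
\end{subequations}
for all $q$, with $1\leq j\leq L$ in \eqref{eq:Xb} and $1\leq j\leq T+12$ in \eqref{eq:Xc}. Their role is to make a small monitor imply a future saturation, which keeps the computation outside the MOAS.

Define $\xi(v)\in\reals^N$ by $\xi(v)_j=\frac12(v_{[0,1,j]}-v_{[0,-1,j]})$. The constraint set is
\begin{equation}\label{eq:Y}
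\mc Y=\{x\in\mc X~|~h\,\xi(v)+d_0\geq0\}.
\end{equation}
When $\|v\|\leq V$, the right-hand sides of \eqref{eq:Xb}--\eqref{eq:Xc} are at most $D_3$. Since $D_3<d_q^*\leq2(\Gamma+1)$, the origin is interior to $\mc Y$.

\begin{lmm}\label{lmm:X}
If $x\in\mc X$ and $|r|\leq1-\epsilon$, then $f(x,r)\in\mc X$.
\end{lmm}
\begin{proof}
We have $|v_1-u|\leq V+1$, $\|v^+\|\leq V/4+1$, and
\[
\Gamma_q(1-u)\leq\delta_q^+-\tfrac12\delta_{q-1}\leq2(\Gamma+V+2).
\]
This gives \eqref{eq:Xa}. By \eqref{eq:gamma}, $|v_j^+-v_{j+1}|\leq\theta/(\kappa+1)$. Thus each of \eqref{eq:Xb} and \eqref{eq:Xc}, taken with index $j+1$ at $x$, implies the same inequality with index $j$ at $x^+$. With index $L+1$, \eqref{eq:Xb} reduces to $\delta_{3-L}\geq0$, which holds.

Only \eqref{eq:Xc} with $j=T+12$ remains. For this it suffices to show $\delta_4^+\geq D_2(5-v_{T+13})$. By \eqref{eq:Xb} with $j=1$,
\[
\delta_4^+\geq D_2(5-v_{T+13})+D_2(\kappa v_1-6)+\Gamma(1-u).
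\]
If $v_1\geq\epsilon/2$, the last two terms are non-negative. Otherwise $1-u\geq\epsilon/2$, and their sum is non-negative because $\Gamma\epsilon/2\geq D_2(\kappa V+6)$.
\end{proof}

\subsection{Propagation Within a Round}
Let $\hat c_q=\sum_{k=1}^q2^{k-q}c_k$, so that $\hat c_0=\hat c_T=0$ and $|\hat c_q|\leq1$. Introduce
\[
\tilde v=v+r\hat a,\qquad \tilde d_q=d_q+r\hat c_q.
\]
Then $\tilde v_1=v_1$, $\xi(\tilde v)=\xi(v)$, and $\tilde d_0=d_0$. In terms of the command $\nu=\tilde v_1+r$ and its clipped part $w=\nu-u$, system \eqref{eq:sys} becomes
\begin{equation}\label{eq:step}
\begin{aligned}
\tilde v_j^+&=\tilde v_{j+1}+a_jw,\\
\tilde d_q^+&=\tfrac12\tilde d_{q-1}+c_qw+c_q'(1-u)+\Gamma_q(1-u).
\end{aligned}
\end{equation}
Let $F_q$ be the map $(\tilde v,\tilde d_{q-1},r)\mapsto(\tilde v^+,\tilde d_q^+,r)$ given by \eqref{eq:step} with $u=\sigma(\nu)$ and with the non-negative term $\Gamma_q(1-u)$ omitted. Define the polyhedral cone
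\[
\mc C=\{(\Delta v,\Delta d,0)\in\reals^L\times\reals\times\reals~|~\|\Delta v\|\leq\Delta d\}.
\]
An increment in $\mc C$ yields $\Delta d^+\geq\frac12\Delta d-|\Delta v_1|\geq\frac14\|\Delta v\|$. Together with \eqref{eq:contr}, this shows that every set $\mc Z$ satisfies
\begin{equation}\label{eq:mono}
F_q(\mc Z+\mc C)\subseteq F_q(\mc Z)+\mc C.
\end{equation}

Call $\tilde v$ a \emph{schedule} with \emph{levels} $b_0,b_1\in[0,\bar b]$ and \emph{data} $\xi$, where $\|\xi\|_\infty\leq\epsilon$, if
\begin{itemize}
\item $\tilde v_{[g,s,j]}=b_g+s\xi_j$ and $\tilde v_T=b_1$;
\item $\tilde v_4,\tilde v_{16},\tilde v_{T+16}\in[0,\bar b]$, and the other cells with index in $T+\mc I$ are zero;
\item every remaining cell satisfies $|\tilde v_j|\leq\epsilon/2$ if $j\leq T$ and $|\tilde v_j|\leq\epsilon/4$ if $j>T$.
\end{itemize}
A schedule is \emph{idle} if $b_0=b_1=\tilde v_4=0$.

A \emph{relaxed run} starts from $(\tilde v,0,r)$, where $\tilde v$ is a schedule and $|r|\leq1-\epsilon$. At step $k\leq T$ it applies the update that defines $F_k$, but with $u_k=\nu_k-w_k$ and with any $w_k$ such that
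\begin{equation}\label{eq:relax}
\begin{aligned}
w_k&=0,&&k\notin\mc I,\\
\max(0,\nu_k-1)\leq w_k&\leq\bar b,&&k\in\mc I.
\end{aligned}
\end{equation}
These conditions are linear inequalities, so relaxed runs are closed under mixing.

\begin{prop}\label{prop:round}
Consider a relaxed run from a schedule with levels $b_0,b_1$ and data $\xi$.
\begin{enumerate}
\item At each step, the true value $w_k=\nu_k-\sigma(\nu_k)$ satisfies \eqref{eq:relax}.
\item Suppose the run has $T$ steps and $w_T$ is the true value. Let $i=0$ if $b_1+r\leq1$ and $i=1$ otherwise. Then the run ends in $(v',0,r)+\mc C$, where $v'$ is an idle schedule with data $\gamma M_i\xi$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\tilde v$ be the initial schedule. After $k$ steps, cell $j$ holds
\begin{equation}\label{eq:cell}
\tilde v_{j+k}+\sum_{l\in\mc I,\ l\leq k}a_{j+k-l}\,w_l.
\end{equation}
By \eqref{eq:gamma}, the sum has magnitude at most $\epsilon/4$. Hence $|\nu_k|<1$ for $k\notin\mc I$. For $k\in\mc I$, Lemma~\ref{lmm:slots} gives $\nu_k=\tilde v_k+r\in[-1,\bar b+1]$. This proves the first claim.

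For the second claim, let $\eta^g_j=\frac12(w_{[g,1,j]}-w_{[g,-1,j]})$. By \eqref{eq:cell} and Lemma~\ref{lmm:slots}, the final register meets all conditions of an idle schedule, except possibly the bound on its data, which is
\[
\xi'=\gamma(\bar M_0\eta^0+\bar M_1\eta^1).
\]
The final monitor $\tilde d$ satisfies
\[
2^T\tilde d=\sum_{k\in\mc I_0}(1-u_k)+\sum_{k\in\mc I_1}(w_k-w_T).
\]
For $k=[g,s,j]$ we have
\begin{equation}\label{eq:wk}
w_k=(b_g+r-1)+s\xi_j+(1-u_k).
\end{equation}
If $i=0$, then $w_T=0$. If $i=1$, then $w_T=b_1+r-1$, and the terms $s\xi_j$ cancel in the sum. Therefore
\begin{equation}\label{eq:slack}
2^T\tilde d=\sum_{k\in\mc I_0}(1-u_k)+\sum_{k\in\mc I_1}\begin{cases}w_k,&i=0,\\1-u_k,&i=1.\end{cases}
\end{equation}
Every term is non-negative by \eqref{eq:relax}.

By \eqref{eq:wk}, $\eta^0_j-\xi_j$ is half the difference of two terms of the first sum. Likewise, $\eta^1_j-i\xi_j$ is half the difference of two terms of the second sum. Since $M_i=\bar M_0+i\bar M_1$ and $\|\bar M_g\|_\infty\leq1$,
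\[
\|\xi'-\gamma M_i\xi\|_\infty\leq\gamma2^T\tilde d.
\]
Let $v'$ be the final register with $\xi'$ replaced by $\gamma M_i\xi$. The change has norm at most $4^T\gamma2^T\tilde d\leq\tilde d$.
\end{proof}

\subsection{The Admissible Polytope}
Scale $\xi^\iota$ so that $\|\xi^\iota\|_\infty\leq\epsilon/3$. Both test points have $r=0$, $u_-=0$, $d_0=0$, and all other monitors equal to $D_3$. Their registers are the following schedules, with all unspecified cells equal to zero:
\begin{itemize}
\item for $z^\star$, levels $b_0=4$ and $b_1=2$, data $0$, $v_4=4$, and $v_{16}=v_{T+16}=\bar b$;
\item for $z^\iota$, levels $b_0=b_1=0$, data $\xi^\iota$, and $v_{16}=\bar b$.
\end{itemize}
Both states lie in $\mc X$. Indeed, $\delta_0$ appears in \eqref{eq:Xb} only for $j=4$ and $j=T+4$, and in \eqref{eq:Xc} only for $j=16$. In these cases the right-hand sides are negative.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
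\emph{1)} In view of Proposition~\ref{prop:loop}, only finite determination remains. For $r\in(1-\epsilon)\mc R$ we have $G_xr+\epsilon\mc Y\subseteq\mc Y$. By contraction, every trajectory from $\mc Y$ stays in $G_xr+\epsilon\mc Y$ after a number of steps that does not depend on $(x,r)$.

\emph{2)} Let $\iota\in\mc A$ and take $\mc Q$ from Proposition~\ref{prop:cone}. For $0\leq q<T$, let $\mc Z_q$ be the set of end points of $q$-step relaxed runs whose initial data lies in $\mc Q$. Let $\mc P$ be the set of $(x,r)\in\mc X\times(1-\epsilon)\mc R$ such that
\begin{equation}\label{eq:P}
(\tilde v,\tilde d_q,r)\in\mc Z_q+\mc C,\qquad q=0,\dots,T-1.
\end{equation}

$\bullet$ \textbf{Polyhedral:} Each $\mc Z_q$ is an affine image of a rational polytope. Hence $\mc P$ is a rational polytope.

$\bullet$ \textbf{Safe:} By \eqref{eq:P} with $q=0$, $\tilde v$ differs from a schedule with data in $\mc Q$ by at most $d_0$ in norm. Thus $h\,\xi(v)\geq-d_0$, and $x\in\mc Y$.

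$\bullet$ \textbf{Forward Invariant:} Proposition~\ref{prop:round} gives $F_q(\mc Z_{q-1})\subseteq\mc Z_q$ for $q<T$, and $F_T(\mc Z_{T-1})\subseteq\mc Z_0+\mc C$. By \eqref{eq:mono}, condition \eqref{eq:P} with index $q-1$ at $z$ implies the condition with index $q$ modulo $T$ at $F(z)$. The omitted term $\Gamma_q(1-u)$ only adds an element of $\mc C$. Membership in $\mc X$ is preserved by Lemma~\ref{lmm:X}.

$\bullet$ \textbf{Contains $z^\star$ and $z^\iota$:} The run from the zero schedule with $w=0$ keeps the register at zero, and its monitor after $q$ steps is at most $2q2^{-q}\leq1$. Hence \eqref{eq:P} holds at index $q$ whenever
\begin{equation}\label{eq:large}
\|\tilde v\|\leq V,\qquad\tilde d_q\geq V+1.
\end{equation}
Both test points satisfy \eqref{eq:large} for $q\neq0$, and both have $(\tilde v,\tilde d_0,r)\in\mc Z_0$.

$\bullet$ \textbf{Contains the MOAS:} Let $(x,r)\in\tilde{\mc O}_\infty$. Along its trajectory $w=0$, so the command at step $j$ is $\tilde v_j+r\in[-1,1]$. Thus $|\tilde v_j|\leq2$ and $v_j\leq3$. Now \eqref{eq:Xc} with $j=1,\dots,T$ gives $\delta_q\geq D_1$ for every $q$. This yields $\tilde d_q\geq V+2$, so \eqref{eq:large} holds for every $q$.

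\emph{3)} Let $\iota\in\mc J$, and let $\mc W$ be a convex forward invariant set containing $z^\star$ and $z^\iota$. Say that $z$ \emph{stores} $\xi$ if $r=0$, $d_0=0$, and $v$ is an idle schedule with data $\xi$, where $\|\xi\|_\infty\leq\epsilon/3$. The point $z^\iota$ stores $\xi^\iota$.

Suppose that $z\in\mc W$ stores $\xi$. Choose $i\in\{0,1\}$ and let $\lambda=(1+i)/3$. The point $\lambda z^\star+(1-\lambda)z\in\mc W$ has $d_0=0$. Its register is a schedule with
\[
v_4=b_0=4\lambda,\qquad b_1=2\lambda,
\]
and data $(1-\lambda)\xi$. During its next $T$ steps, $u_k=1$ for $k\in\mc I_0\cup\{4\}$. For $k\in\mc I_1$, we have $w_k=0$ if $i=0$ and $u_k=1$ if $i=1$. Hence the term $\Gamma(1-u_4)$ and every term of \eqref{eq:slack} vanish. By Proposition~\ref{prop:round}, the point reached stores $\gamma(1-\lambda)M_i\xi$.

By induction, $\mc W$ contains a point storing a positive multiple of any given product applied to $\xi^\iota$. For the product in Proposition~\ref{prop:cone}, that point violates \eqref{eq:Y}.
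\end{proof}

\subsection{Consequences}
Given a rational polytope $\mc H_0$, the recursion
\begin{equation}\label{eq:hull}
\mc H_{k+1}=\conv\bigl(\mc H_0\cup F(\mc H_k)\bigr)
\end{equation}
produces an increasing sequence of computable polytopes. Their union is the smallest convex forward invariant set containing $\mc H_0$.

\begin{cor}\label{cor:one}
The following hold for the loop of Theorem~\ref{thm:one}.
\begin{enumerate}
\item No algorithm decides whether two rational points lie in a common admissible polyhedron, even under the promise that the segment between them lies in $\Omega_\infty$. The same is true for ISOASs and for admissible convex sets.
\item When an admissible polyhedron containing $z^\star$ and $z^\iota$ exists, its least number of inequalities is not bounded by any computable function of $\iota$.
\item For some $\iota$, these two points lie in an admissible closed convex set but in no admissible polyhedron.
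\end{enumerate}
\end{cor}
\begin{proof}
A decision procedure would separate $\mc A$ from $\mc J$. The promise is decidable, and it is necessary for a positive answer, so it does not help. For ISOASs, note that $\mc P\neq\tilde{\mc O}_\infty$ because the trajectory of $z^\star$ saturates.

The existence of a suitable polyhedron with at most $\ell$ inequalities is a first-order sentence over the reals, and is therefore decidable \cite{Tar}. A computable bound on $\ell$ would again separate $\mc A$ from $\mc J$.

The same argument shows that the inputs admitting a polyhedron can be enumerated. By \eqref{eq:hull}, so can the inputs admitting no convex set. These two disjoint sets contain $\mc A$ and $\mc J$, respectively, so they cannot cover $\ints$. Finally, the closure of an admissible set is admissible.
\end{proof}

\begin{rmk}\label{rmk:tol}
Exact constraint satisfaction is essential in Theorem~\ref{thm:one}. Let $\mc B$ be the unit ball of the contraction norm, placed in $\{r=0\}$, and choose $c$ with $\mc H_1\subseteq\mc H_0+c\mc B$. Induction gives $\mc H_{k+1}\subseteq\mc H_k+2^{-k}c\mc B$, so the polytope $\mc H_k+2^{1-k}c\mc B$ is forward invariant. Either $\mc H_k$ is unsafe, and no admissible convex set contains $\mc H_0$, or this polytope exceeds the constraints by at most $2^{1-k}c$.
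\end{rmk}

\section{Multi-Input Loops}
With several inputs, the computation can be started from any convex invariant set of sufficient size, and a small violation can be amplified. This removes the need for exactness noted in Remark~\ref{rmk:tol}.

An odd continuous piecewise-affine function of $t$ with finitely many pieces, and constant for large $t$, is a finite linear combination of functions $\sigma(t/\alpha)$. Any linear combination of such functions, applied to linear forms in $x$, can therefore be written as $B\sigma(-Kx)$.

Let $\rho=1/(32\Lambda)$, and scale $\xi^\iota$ so that $\|\xi^\iota\|_\infty\leq\rho$. Define the following odd continuous functions by their values for $t\geq0$:
\begin{itemize}
\item $\tau=0$ on $[0,4]$, $\tau(5)=4$, and $\tau=5$ on $[11/2,\infty)$, with affine interpolation in between;
\item $\psi_i(t)=\max(0,1-16|t-i|)$ for $i=1,\dots,6$;
\item $\varphi_i$ has slope one for $|t-i|\leq1/8$ and slope zero elsewhere, for $i=1,2,3$;
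\item $\phi(t)=\min\{2\Lambda,\max(0,1+16\Lambda(t-1))\}$.
\end{itemize}
The \emph{gates}
\[
\mc G_i(t,s)=\frac{\varphi_i(t+\rho s)-\varphi_i(t-\rho s)}{2\rho}
\]
satisfy $|\mc G_i|\leq\min(|s|,1/(4\rho))$. For $|s|\leq2\Lambda$, they also satisfy
\begin{equation}\label{eq:gate}
\mc G_i(t,s)=\begin{cases}s,&\bigl||t|-i\bigr|\leq1/16,\\0,&\bigl||t|-i\bigr|\geq1/4.\end{cases}
\end{equation}
Gates act componentwise on vectors. The state is $x=(t,g,b,\xi)\in\reals^n$, with $n=N+3$, and the loop is
\begin{subequations}\label{eq:many}
\begin{align}
t^+&=\tau(t),\qquad b^+=\phi(g-h\xi),\\
g^+&=\tfrac12\sum_{i=1}^3\bigl(\psi_i(t)+\mc G_i(t,s_i)\bigr)+\sum_{i=4}^6\psi_i(t),\\
\xi^+&=M_0\mc G_1(t,\xi)+M_1\mc G_2(t,\xi)+\psi_6(t)\,\xi^\iota,
\end{align}
\end{subequations}
where $s_1=s_2=g$ and $s_3=b$. The number of saturations in \eqref{eq:many} depends only on $N$, and $\iota$ enters only through $B$. The constraint set is
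\[
\mc Y=\{x~|~|t|\leq6\Lambda^n,~|g|\leq1,~|b|\leq1,~\|\xi\|_\infty\leq\rho\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{1)} The map \eqref{eq:many} vanishes near the origin, so $B^\iota K=0$. Hence $\tilde{\mc O}_\infty=\{x\in\mc Y~|~\|Kx\|_\infty\leq1\}$, which does not depend on $\iota$.

From any initial state, $|t_1|\leq5$, $|t_2|\leq4$, and $t_3=0$. From step one on, the bound $|\mc G_i|\leq1/(4\rho)$ shows that $\rho|g|$, $\rho|b|$, and $\rho\|\xi\|_\infty$ are below $7/8$. All gates then vanish at $t=0$. Thus $g_4=0$, $\xi_4=0$, and $x_5=0$.

The vector $\xi^\iota$ can enter a trajectory from $\mc Y$ only at the first step. If it does, then $|t_1|=5$ and $\xi_1=\psi_6(t_0)\xi^\iota$ meets its constraint. By \eqref{eq:gate} and $h\xi^\iota=0$, the state $x_2$ does not depend on $\iota$. Therefore neither does $\Omega_\infty$.

\emph{2)} Let $\iota\in\mc A$, and define the symmetric rational polytope
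\[
\mc P=\{x\in\mc Y~|~\dist(\pm\xi,\mc Q)\leq1\mp g\},
\]
where both choices of sign are imposed.

$\bullet$ \textbf{Large:} The set $\mc P$ contains every $x\in\mc Y$ with $|g|\leq1-\rho$, so $\vol\mc P\geq(1-\rho)\vol\mc Y$. One of the saturations that make up $\phi$ has argument $(g-h\xi)/(1-2\rho)$. Hence $|g|\leq1-\rho$ on $\tilde{\mc O}_\infty$, and $\tilde{\mc O}_\infty\subseteq\mc P$.

$\bullet$ \textbf{Forward Invariant:} Let $x\in\mc P$. Since the map is odd, we may assume $t\geq0$. From $h\geq0$ on $\mc Q$ we get $|g-h\xi|\leq1$, so $|b^+|\leq1$. Also $|t^+|\leq5$. Say that $t$ is \emph{near} $i$ if $|t-i|\leq1/16$. There are four cases.
\begin{itemize}
\item If $t$ is near none of $1,\dots,6$, all $\psi_i(t)$ vanish and at most one gate index is active. Then $|g^+|\leq1/2$ and $\|\xi^+\|_\infty\leq\rho$.
\item If $t$ is near $i\in\{1,2\}$, then $\xi^+=M_{i-1}\xi$ and $1\mp g^+\geq\frac12(1\mp g)$. The distances to $\mc Q$ shrink by at least the factor $1/2$.
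\item If $t$ is near $3$, $4$, or $5$, then $\xi^+=0$ and $|g^+|\leq1$.
\item If $t$ is near $6$, then $g^+\in[0,1]$, $\xi^+\in\mc Q$, and $\|\xi^+\|_\infty\leq\rho$.
\end{itemize}
In each case $x^+\in\mc P$.

\emph{3)} Let $\iota\in\mc J$, and let $\mc W\subseteq\Lambda\mc Y$ be convex and forward invariant. It suffices to show that $|t|<6$ on $\mc W$, because this part of $\Lambda\mc Y$ has volume $(1/\Lambda)\vol\mc Y$.

Suppose otherwise. By the first claim, $0\in\mc W$. After replacing $\mc W$ with $-\mc W$ if necessary, $\mc W$ therefore contains a point with $t=6$. Its successors are
\[
x_1=(5,1,*,\xi^\iota),\quad x_2=(4,1,1,0),\quad x_3=(0,1,1,0),
\]
where $*$ marks an irrelevant entry.

For $i\in\{1,2\}$, the mixture $\frac i5x_1+(1-\frac i5)x_3$ maps to $(0,1,*,\frac i5M_{i-1}\xi^\iota)$. Similarly, mixing a point $(0,1,*,\xi)$ with $x_2$, with weight $i/4$ on $x_2$, gives a point that maps to $(0,1,*,(1-\frac i4)M_{i-1}\xi)$. By Proposition~\ref{prop:cone}, $\mc W$ thus contains a point $(0,1,*,\xi)$ with $h\xi<0$. Its successor has $t=0$ and $b>1$.

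Now take any point of $\mc W$ with $t=0$ and $b=1+\delta>1$. Mixing it with $x_2$, with weight $3/4$ on $x_2$, gives $t=3$ and $b=1+\delta/4$. The next state has $t=0$, $g=1+\delta/8$, and $\xi=0$. The state after that has $t=0$ and
\[
b=\min(2\Lambda,1+2\Lambda\delta).
\]
Repeating this eventually gives $b>\Lambda$, which contradicts $\mc W\subseteq\Lambda\mc Y$.
\end{proof}

\begin{cor}
Fix $c\in(0,1)$, and consider multi-input loops with $r=0$ whose trajectories all reach the origin in five steps. No algorithm always returns a forward invariant rational polytope in $\mc Y/c$ whose volume is at least $c$ times the supremum of the volumes of admissible polyhedra.
\end{cor}
\begin{proof}
Take $\Lambda>1+1/c$ in Theorem~\ref{thm:many}. The volume of the output is computable, and it exceeds $(1/\Lambda)\vol\mc Y$ for $\iota\in\mc A$ but not for $\iota\in\mc J$. This would separate $\mc A$ from $\mc J$.
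\end{proof}

\section{Example}
The effect that drives both proofs is already present in the plane. Let
\[
A=\begin{bmatrix}0&0\\0&1/2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}-1&0\end{bmatrix},
\]
with $r=0$, $x=(v,d)$, and constraints $|v|\leq2$ and $|d|\leq\bar d$. The loop is $v^+=0$, $d^+=d/2+\sigma(v)$. The trajectory from $(2,0)$ saturates once and then decays from $(0,1)$, so it is safe whenever $\bar d\geq1$.

Suppose a convex invariant set contains $(2,0)$ and $(0,d)$. It then contains their midpoint, and hence the successor $(0,1+d/4)$. Iterating drives $d$ to $4/3$, so an admissible convex set containing $(2,0)$ requires $\bar d\geq4/3$. This bound is attained by the triangle with vertices $(0,0)$, $(2,0)$, and $(0,4/3)$. The extra vertex is the limit of a recursion that no trajectory follows. Sections V and VI replace this scalar recursion with the matrix products of Proposition~\ref{prop:cone}.

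\section{Conclusion}
This paper showed that finding a convex polyhedral inner approximation can be undecidable even when the non-convex maximal set is computable in finite time. With one input, the existence of an exactly safe invariant polyhedron containing two given states is undecidable for a fixed contracting LQR loop. With several inputs and zero reference, the best volume cannot be approximated within any constant factor, even with relaxed constraints. Methods such as \cite{GN,ACLC} therefore cannot be extended to complete ones without further assumptions. The loops constructed here have very high order, and the multi-input ones have more inputs than states. We have not settled the problem in low dimension, nor whether constant-factor approximation is possible with a single input.

\end{document}
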